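# Scale-Free Minimax Regret Bounds for Online Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic control of an unknown system $x_{h+1}=W^\star\phi(x_h,u_h)+\epsilon_h$ with Gaussian noise and a known, possibly discontinuous, finite-dimensional feature map. Existing regret bounds for this model depend on its scale, through an information gain or a covering number. This dependence is usually regarded as logarithmic, but for quadratic dynamics it is already exponential in the horizon. We show that it can be removed. Our regret bounds are polynomial in the dimensions and the horizon, with no dependence on the size of the features, of $W^\star$, or of the noise. For a fixed cost function, we determine the minimax regret in all parameters up to logarithmic factors, for every moment order $p\ge2$ of the cumulative cost. For changing cost functions, we determine its dependence on the horizon and the number of episodes. Optimism alone does not achieve these rates.

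## 1 Introduction

A common way to model an unknown physical system is to write its dynamics as an unknown linear combination of known nonlinear functions. Kakade, Krishnamurthy, Lowrey, Ohnishi and Sun (2020) call this model the kernelized nonlinear regulator (KNR). They proved that an optimistic algorithm, LC³, has $\sqrt T$ regret without any smoothness of the dynamics, costs or policies. Their bound is at least linear in the information gain $\gamma_T$, the largest expected log-determinant of the normalized feature covariance.

For $d$ features of norm at most $B$, the information gain is roughly $d\log(B\|W^\star\|_2/\sigma)$. Nonlinear systems, however, can explode. Consider
$$x_{h+1}=x_h^2+u_h+\epsilon_h,\qquad \phi(x,u)=(x^2,u),\qquad |u|\le10,\quad x_0=0,\quad\sigma=1 .$$
Under the control $u\equiv10$, with probability at least $1/2$ we have $x_1\ge8$ and $x_{h+1}\ge x_h^2/2$ thereafter. Over a horizon $H\ge2$ this gives $\gamma_T\ge2^{H-1}$. So with two features and one state variable, the bound says nothing until $T$ is exponential in $H$.

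This paper asks whether the dimensions and the horizon alone control the regret.

**The Online Nonlinear Control Problem.** Each episode starts at a fixed $x_0\in\mathbb R^{d_{\mathcal X}}$ and follows
$$x_{h+1}=W^\star\phi(x_h,u_h)+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,\sigma^2I)\text{ independent},\qquad h=0,\dots,H-1 .$$
The learner knows $\sigma>0$, the map $\phi:\mathbb R^{d_{\mathcal X}}\times\mathcal U\to\mathbb R^d$, and a class $\Pi$ of policies $(x,h)\mapsto u$. Both $\mathcal U$ and $\Pi$ are arbitrary.

In episode $t$ the learner is shown a cost function $c^t\ge0$, selects $\pi^t\in\Pi$, and observes the trajectory. Let $C^t=\sum_{h<H}c^t(x_h,u_h)$, and let $J^t(\pi)$ be its mean under $\pi$. The expected regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(J^t(\pi^t)-\inf_{\pi\in\Pi}J^t(\pi)\Big).$$
We distinguish a *fixed* cost, $c^t\equiv c$, from *changing* costs, which may be chosen adaptively. Throughout,
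$$N:=d\,(d+d_{\mathcal X}).$$

**Our Contributions.**

**Theorem 1.1 (Informal statement).** *Let $d,d_{\mathcal X}\ge2$, $H\ge3$ and $T\ge NH$. Over all KNRs of these dimensions, whatever their scale, the minimax regret is as follows.*

| | costs in $[0,1]$ | second moment of $C^t$ at most $V$ |
|---|---|---|
| fixed cost | $\widetilde\Theta\big(\sqrt{NH^2T}+NH^2\big)$ | $\widetilde\Theta\big(\sqrt{VNHT}\big)$ |
| changing costs, upper bound | $\widetilde O\big(\sqrt{NH^3T}\big)$ | $\widetilde O\big(\sqrt V(NH)^{1/3}T^{2/3}\big)$ |
| changing costs, lower bound | $\Omega\big(\sqrt{dH^3T}\big)$ | $\Omega\big(\sqrt V(dH)^{1/3}T^{2/3}\big)$ |

*The tildes hide only logarithms of $d$, $d_{\mathcal X}$, $H$ and $T$.*

This has several consequences.

- (*Explosive dynamics*) The upper bounds cover every continuous feature map with a compact control set, including polynomials and exponentials. To our knowledge, no guarantee polynomial in $H$ was known for general polynomial dynamics.
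- (*Horizon dependence*) Kakade et al. conjectured that their $\sqrt{H^3T}$ rate is nearly optimal, and also that higher moments would allow $\sqrt{H^2T}$. Uniformly over scale, $\sqrt{H^3T}$ is optimal for changing costs. For a fixed cost, any moment beyond the second removes a factor $\sqrt H$ from the leading term, and the second moment does not.
- (*System identification*) With $\widetilde O(N/\Delta^2+NH/\Delta)$ episodes, one can learn a model whose trajectory law is within total variation $\Delta$ of the truth under every policy. No reachability or excitation condition is needed.
- (*Optimism is not enough*) For every $T\ge16$, there is an instance with $d=d_{\mathcal X}=2$ and $H=3$ on which LC³ has regret $\Omega(T)$.

The results are statistical, and we make no claim of computational efficiency.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, $a\wedge b=\min\{a,b\}$, and $\phi_h=\phi(x_h,u_h)$. The law of a trajectory under policy $\pi$ and parameter $W$ is $\mathbb P^\pi_W$, with expectation $\mathbb E^\pi_W$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

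## 2 Related Work

The closest work is Kakade et al. (2020). We use their model, their matrix self-normalized inequality and, for changing costs, their optimistic planning step. Mania, Jordan and Recht (2022) and Wagenmaker, Shi and Jamieson (2023) study identification of this model with bounded features. Song and Sun (2021) obtain guarantees with a weaker planning oracle.

General frameworks for reinforcement learning (Du et al., 2021; Foster et al., 2021) charge for an information gain or a metric entropy, and so also depend on scale. The same holds for the horizon-free bounds of Wang, Zhou, Lui and Sun (2024), which involve an eluder dimension and a bracketing number. Recent work treats posterior sampling on unbounded state spaces (Flynn et al., 2026) and minimax exponents for Sobolev kernels (Hu and Simchi-Levi, 2026). We know of no earlier KNR regret bound that is uniform over scale.

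For linear bandits with a fixed compact action set, phased elimination with the design of Kiefer and Wolfowitz (1960) is scale-free (Lattimore and Szepesvári, 2020, Chapter 22). In control, the features are random, they may have no moments, and their law depends on the unknown parameter.

Our design combines the Kiefer–Wolfowitz condition with a self-consistent reweighting of the kind used in robust scatter estimation (Maronna, 1976) and the Forster transform (Forster, 2002). Diakonikolas, Kane and Tzamos (2021) used the latter to remove bit-complexity dependence in supervised learning. Planning to leave a known region goes back to Kearns and Singh (2002). Covering features outside a set of probability $\eta$ with order $1/\eta$ episodes appears, for bounded linear MDPs, in Wagenmaker et al. (2022).

Our lower bounds use the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24) and the rare-event device of heavy-tailed bandits (Bubeck, Cesa-Bianchi and Lugosi, 2013). Hiding information at several scales of one parameter is related to the construction of Li, Wang and Zhou (2019).

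## 3 Main Results

**Assumption 1 (Finiteness).** For every $R$, the features $\phi(x,\pi(x,h))$ are bounded over $\|x\|\le R$, $\pi\in\Pi$ and $h<H$. The learner is given some finite $L>0$ with $\|W^\star\|\le L$.

Neither these feature bounds nor $L$ appear in any guarantee. All maps, and all selections made by the algorithm, are taken to be measurable.

**Assumption 2 (Moments).** For known $p\in[2,\infty]$ and $M>0$, we have $\|C^t\|_{L^p(\mathbb P^\pi_{W^\star})}\le M$ for all $t$ and all $\pi\in\Pi$.

Write $\alpha=1-1/p\in[\frac12,1]$. The moment assumption of Kakade et al. is the case $p=2$, $M=\sqrt V$. Costs in $[0,1]$ give $p=\infty$, $M=H$.

### 3.1 The Clipped Design Control algorithm

Rescale the state so that $\sigma=1$. Given a failure parameter $\xi\in(0,e^{-2}]$, set
$$\iota=\log\frac1\xi,\qquad\kappa=\frac1{8\iota},\qquad r=\big\lceil2^{17}(d+d_{\mathcal X})\iota^2\big\rceil,\qquad\Lambda_0=\frac{\kappa}{128L^2}I .$$

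The algorithm keeps a list $\mathcal B$ of confidence balls
$$\mathrm{Ball}(\widehat W,\Lambda)=\big\{W:\|(W-\widehat W)\Lambda^{1/2}\|\le\sqrt\kappa/2\big\},\qquad\Lambda\succ0 .$$
The list is *valid* if every ball contains $W^\star$. Along a trajectory, put $\phi_H=0$ and
$$s_h(\Lambda)=\sum_{j\le h}\|\phi_j\|_{\Lambda^{-1}}^2,\qquad s_{-1}=0 .$$
The *exit time* $\tau_{\mathcal B}$ is the first $h<H$ at which $s_h(\Lambda)>1$ for every ball in $\mathcal B$. If there is no such $h$, then $\tau_{\mathcal B}=H$.

For $\tau=\tau_{\mathcal B}$ and a candidate matrix $\Lambda$, define the *clipped covariance*
$$G(\Lambda)=\sum_{h\le\tau}w_h\phi_h\phi_h^\top,\qquad w_h=\frac{(s_h(\Lambda)\wedge1)-(s_{h-1}(\Lambda)\wedge1)}{s_h(\Lambda)-s_{h-1}(\Lambda)}\in[0,1],$$
with $0/0=0$. The weight $w_h$ is determined before $\epsilon_h$ is drawn. By telescoping,
$$\mathrm{tr}\big(G(\Lambda)\Lambda^{-1}\big)=s_\tau(\Lambda)\wedge1,\qquad\text{and hence}\qquad G(\Lambda)\preceq\Lambda.\tag{3.1}$$

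The algorithm is built from three routines. Whenever it must pick a matrix from an empty set, it picks an arbitrary one.

> **Refine$(\mathcal B,\Pi',\eta)$**
> 1. Pick $\widetilde W$ in all balls of $\mathcal B$. Set $\tau=\tau_{\mathcal B}$ and $m=\lceil7d/\eta\rceil$.
> 2. Find $\Lambda\succeq\Lambda_0$ and a finitely supported distribution $\mu$ on $\Pi'$ such that
> $$\Lambda\preceq\Lambda_0+m\,\mathbb E_{\pi\sim\mu}\mathbb E^\pi_{\widetilde W}G(\Lambda),\qquad\sup_{\pi\in\Pi'}\mathbb E^\pi_{\widetilde W}[s_\tau(\Lambda)\wedge1]\le\frac{3d}m.\tag{3.2}$$
> 3. Run $rm$ episodes with policies drawn independently from $\mu$. Summing over these episodes and over $h\le\tau\wedge(H-1)$, set
> $$\widehat W=\Big(\sum w_hx_{h+1}\phi_h^\top\Big)\Big(r\Lambda_0+\sum w_h\phi_h\phi_h^\top\Big)^{-1}.$$
> 4. Append $\mathrm{Ball}(\widehat W,\Lambda)$ to $\mathcal B$.
>
> **Explore$(\Pi',\eta)$.** Start from the list containing only $\mathrm{Ball}(0,\Lambda_0)$, and call Refine$(\mathcal B,\Pi',\eta)$ a total of $2H$ times.
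>
> **Identify$(\Pi',\Delta)$.** Run Explore$(\Pi',\Delta^{1/\alpha}/2)$ and record $\tau=\tau_{\mathcal B}$. Then call Refine$(\mathcal B,\Pi',\Delta^2)$ once. Return the recorded $\tau$ and a matrix $\widehat W$ lying in all balls.

Clipped Design Control (CDC) takes $\xi=1/(128\,dT^2)$ and stops after $T$ episodes.

*For a fixed cost*, let $\Pi_0=\Pi$. In phase $k=0,1,\dots$, run Identify$(\Pi_k,\Delta_k)$ with $\Delta_k=2^{-k}$, and set
$$\widehat J_k(\pi)=\mathbb E^\pi_{\widehat W}\big[C\,\mathbf 1\{\tau=H\}\big],\qquad\Pi_{k+1}=\Big\{\pi\in\Pi_k:\widehat J_k(\pi)\le\inf_{\Pi_k}\widehat J_k+7M\Delta_k\Big\}.$$

*For changing costs*, run Explore$\big(\Pi,(NH/T)^{1/(1+\alpha)}\big)$. Then plan optimistically, using the average of the learned matrices $\Lambda$ as regularizer and using only transitions before the exit time. Appendix B.3 gives the exact rule.

### 3.2 Scale-Free Regret Bounds

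**Theorem 3.1 (Identification).** *Suppose Assumption 1 holds, and let $\Delta,\delta\in(0,1)$. With $\alpha=1$ and $\xi=\delta\Delta^2/(32dH)$, Identify$(\Pi,\Delta)$ uses $O\big(\iota^2N(\Delta^{-2}+H\Delta^{-1})\big)$ episodes. With probability at least $1-\delta$, its output satisfies*
$$\sup_{\pi\in\Pi}\mathrm{TV}\big(\mathbb P^\pi_{\widehat W},\mathbb P^\pi_{W^\star}\big)\le3\Delta .$$

In the lower bounds below, a learner is given everything except $W^\star$, and "instance" means a KNR satisfying Assumptions 1 and 2. When $p=\infty$, the hard instances have per-step costs in $[0,M/H]$.

#### The Case of a Fixed Cost

**Theorem 3.2 (Minimax regret, fixed cost).**

*(a) Under Assumptions 1 and 2, for all $T$, CDC satisfies*
$$\mathrm{Reg}_T=O\Big(M\Big(\sqrt{NT}+(NH)^{1-1/p}\,T^{1/p}\Big)\log^3(2dT)\Big).$$

*(b) Let $d,d_{\mathcal X}\ge2$, $H\ge3$ and $T\ge NH$. For every learner there is an instance on which*
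$$\mathrm{Reg}_T=\Omega\Big(M\Big(\sqrt{NT}+\Big(\frac{NH}{\log(NH)}\Big)^{1-1/p}T^{1/p}\Big)\Big).$$

#### The Case of Changing Costs

**Theorem 3.3 (Changing costs).** *Let $T\ge NH$.*

*(a) Under Assumptions 1 and 2, CDC satisfies*
$$\mathrm{Reg}_T=O\Big(MT\,(NH/T)^{\alpha/(1+\alpha)}\log^2(2dT)\Big).$$

*(b) Let $d,d_{\mathcal X}\ge2$ and $H\ge3$. For every learner there is an instance, with the cost sequence announced in advance, on which*
$$\mathrm{Reg}_T=\Omega\Big(MT\,(dH/T)^{\alpha/(1+\alpha)}\Big).$$

Taking $p=\infty$ and $p=2$ gives Theorem 1.1.

**Proposition 3.4 (LC³ is not scale-free).** *For every $T\ge16$, there is an instance with $d=d_{\mathcal X}=2$, $H=3$, $\|W^\star\|=\sigma=1$ and changing costs in $[0,1]$ on which LC³, initialized with $\{\|W\|\le1\}$, has $\mathrm{Reg}_T\ge T/13$.*

**Remark 3.5.** The hard instances have features whose size grows with $H$ and $T$, so they do not contradict scale-dependent upper bounds. With changing costs and only second moments, Theorem 3.3(b) shows that any $\sqrt T$ bound must contain a scale-dependent quantity such as $\gamma_T$. With a fixed cost, or with bounded costs, no such quantity is needed.

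### 3.3 Proof Techniques

The first ingredient is that the design in Refine exists.

**Lemma 3.6 (Clipped design).** *Under Assumption 1, for every list $\mathcal B$, matrix $\widetilde W$, nonempty $\Pi'\subseteq\Pi$ and integer $m\ge1$, some pair $(\Lambda,\mu)$ satisfies (3.2).*

The first condition in (3.2) says that the data can support the ellipsoid $\Lambda$, even when each episode is clipped at that same ellipsoid. The second says that the ellipsoid covers every policy, except with probability $O(d/m)$. The new ellipsoid may be larger than the old ones by an arbitrary factor.

Second, the law of a trajectory up to and including its first uncovered feature depends only on transitions that are already well estimated. The design can therefore be computed in the estimated model.

Third, we measure progress by the exit time rather than by a log-determinant. On a fixed trajectory, the exit time never decreases and can increase at most $H$ times. Each call to Refine increases it, or finds it already equal to $H$, except with probability $\eta$. So $2H$ calls suffice, however many orders of magnitude the features span.

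## 4 Discussion

In the finite-dimensional KNR, the dimensions and the horizon control the regret even when trajectories explode. Resets are essential here. On a single trajectory, no feedback law globally stabilizes $x_{t+1}=\theta x_t^4+u_t+\epsilon_t$ almost surely when $\theta$ is unknown and Gaussian (Guo, 1997). Three questions remain.

**Changing costs.** The bounds in Theorem 3.3 agree in $H$ and $T$ up to logarithms. They differ in dimension by a factor of at most $\sqrt{d+d_{\mathcal X}}$, and we have not closed this gap.

**Computation.** Lemma 3.6 uses Brouwer's theorem. It would be useful to find the design with few calls to a planner.

**Infinite dimensions.** Our lower bounds grow with $d$, so no bound can be uniform over both scale and feature dimension. An effective dimension may be able to replace the information gain.

## A Additional Notation

Within an episode with a given policy, let $\mathcal F_h$ be generated by $x_0,\dots,x_h$. Then $\phi_h$ is $\mathcal F_h$-measurable and $\tau=\tau_{\mathcal B}$ is a stopping time. Both $s_\tau(\Lambda)$ and $G(\Lambda)$ are $\mathcal F_\tau$-measurable.

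We write $\mathbb P^\pi_\star$ and $\mathbb E^\pi_\star$ for the true system. These always refer to a fresh trajectory, with all objects computed from earlier data held fixed.

## B Clipped Design Analysis

### B.1 Simulation Analysis

**Lemma B.1 (Change of measure up to the exit time).** *Let $W$ and $W'$ lie in all balls of $\mathcal B$. Let $\tau=\tau_{\mathcal B}$ and $Q=\sum_{h<\tau}\|(W-W')\phi_h\|^2$. Then $Q\le\kappa$ on every trajectory. For every policy $\pi$ and every $\mathcal F_\tau$-measurable $f$:*

*(i) if $0\le f\le1$, then $\mathbb E^\pi_Wf\le2\,\mathbb E^\pi_{W'}f+\xi$;*

*(ii) if $\mathbb E^\pi_Wf^2<\infty$, then $|\mathbb E^\pi_{W'}f-\mathbb E^\pi_Wf|\le\sqrt{\mathbb E^\pi_Wf^2}\,\sqrt{16\,\mathbb E^\pi_WQ+\xi}$.*

*Proof.* Some ball has $s_{\tau-1}(\Lambda)\le1$, and for this ball $\|(W-W')\Lambda^{1/2}\|^2\le\kappa$. Hence $Q\le\kappa\le1/16$.

Work under $\mathbb P^\pi_W$, and let
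$$Y=\sum_{h<\tau}\big\langle(W-W')\phi_h,\;x_{h+1}-W\phi_h\big\rangle .$$
Then $\mathbb EY^2=\mathbb EQ$. For real $a$, the variable $\exp(aY-a^2Q/2)$ has mean one, so $\mathbb Ee^{aY}\le e^{a^2\kappa/2}$. The density of $\mathbb P^\pi_{W'}$ with respect to $\mathbb P^\pi_W$ on $\mathcal F_\tau$ is $Z=e^{-Y-Q/2}$.

If $Y\le1/2$ then $Z\ge1/2$. Also $\mathbb P(Y>1/2)\le e^{-1/(8\kappa)}=\xi$. This proves (i).

For (ii), we bound $\mathbb E(Z-1)^2$ and apply Cauchy–Schwarz. On $\{|Y|\le1\}$,
$$(Z-1)^2\le e^2(|Y|+Q/2)^2\le e^2(2Y^2+Q^2/2),$$
and the right side has mean at most $16\,\mathbb EQ$. On $\{|Y|>1\}$,
$$(Z-1)^2\le e^{2|Y|}\le e^{2-1/\kappa}e^{|Y|/\kappa},$$
and the right side has mean at most $2e^2e^{-1/(2\kappa)}=2e^2\xi^4\le\xi$. ∎

### B.2 Design and Exploration Analysis

*Proof of Lemma 3.6.* All expectations are under $\widetilde W$. By Assumption 1 and induction on $h$, bounded noise gives features that are bounded uniformly over $\pi$. So there is a finite $B$ such that $\mathcal E=\{\max_h\|\phi_h\|\le B\}$ has probability at least $1-1/m$ under every policy. Define
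$$\bar G_\pi(\Lambda)=\mathbb E^\pi[G(\Lambda)\mathbf 1_{\mathcal E}],\qquad g_\pi(\Lambda)=\mathrm{tr}\big(\bar G_\pi(\Lambda)\Lambda^{-1}\big)=\mathbb E^\pi[(s_\tau(\Lambda)\wedge1)\mathbf 1_{\mathcal E}]$$
on the compact convex set
$$\mathcal K=\{\Lambda:\Lambda_0\preceq\Lambda\preceq\Lambda_0+mHB^2I\}.$$

The time $\tau$ does not depend on $\Lambda$, so each $\bar G_\pi$ is continuous by dominated convergence. Moreover,
$$|g_\pi(\Lambda)-g_\pi(\Lambda')|\le HB^2\|\Lambda^{-1}-\Lambda'^{-1}\|,$$
so $g=\sup_{\pi\in\Pi'}g_\pi$ is continuous. Thus $\mathcal K'=\{\Lambda\in\mathcal K:g(\Lambda)\ge2d/m\}$ is compact.

Every $\Lambda\in\mathcal K\setminus\mathcal K'$ satisfies the second condition of (3.2), because $2d/m+1/m\le3d/m$. If $\mathcal K'$ is empty, take $\Lambda=\Lambda_0$ and any $\mu$.

Otherwise, cover $\mathcal K'$ by finitely many relatively open sets $\{g_{\pi_i}>d/m\}$. Put
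$$v_i=(g_{\pi_i}-d/m)_+,\qquad v_{\min}=\min_{\mathcal K'}\sum_iv_i>0,\qquad\mu_i=\frac{v_i}{\max\{v_{\min},\sum_jv_j\}} .$$
The $\mu_i$ are continuous. Their sum is at most $1$ everywhere and equals $1$ on $\mathcal K'$. The continuous map
$$\Lambda\mapsto\Lambda_0+m\sum_i\mu_i(\Lambda)\bar G_{\pi_i}(\Lambda)$$
sends $\mathcal K$ into itself, so it has a fixed point $\Lambda$ by Brouwer's theorem. Multiplying the fixed-point equation by $\Lambda^{-1}$ and taking traces gives
$$d\ge m\sum_i\mu_i(\Lambda)g_{\pi_i}(\Lambda).$$
If $\Lambda\in\mathcal K'$, the right side would exceed $d$, since $\mu_i>0$ implies $g_{\pi_i}>d/m$. Hence $\Lambda\notin\mathcal K'$.

Complete $(\mu_i(\Lambda))$ to a probability distribution by placing the remaining mass on any policy. Since $G\succeq0$, the fixed-point equation gives the first condition of (3.2). ∎

**Lemma B.2 (One refinement).** *Let $\mathcal B$ be valid, $\tau=\tau_{\mathcal B}$, $\eta\le1$ and $\xi\le\eta/(16d)$. Then Refine$(\mathcal B,\Pi',\eta)$ uses $O(\iota^2N/\eta)$ episodes, and its matrix $\Lambda$ satisfies*
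$$\sup_{\pi\in\Pi'}\mathbb E^\pi_\star[s_\tau(\Lambda)\wedge1]\le\eta .$$
*With probability at least $1-2\xi$, the new ball contains $W^\star$.*

*Proof.* We have $m\le8d/\eta$. This gives the episode count and $m\xi\le1/2$. By Lemma B.1(i) and (3.2), the displayed supremum is at most $6d/m+\xi\le7d/m\le\eta$.

*The sample covariance.* Apply Lemma B.1(i) in the other direction to $f=v^\top G(\Lambda)v/v^\top\Lambda v$, which lies in $[0,1]$ by (3.1). This gives
$$\mathbb E^\pi_{\widetilde W}G(\Lambda)\preceq2\,\mathbb E^\pi_\star G(\Lambda)+\xi\Lambda .$$
Together with (3.2) and $m\xi\le1/2$, it follows that
$$\Lambda_0+m\,\mathbb E_{\pi\sim\mu}\mathbb E^\pi_\star G(\Lambda)\succeq\Lambda/4 .$$

Let $G^1,\dots,G^{rm}$ be the clipped covariances of the new episodes. Put $S=\sum_iG^i$ and $A=r\Lambda_0+S$. The matrices $\Lambda^{-1/2}(G^i+\Lambda_0/m)\Lambda^{-1/2}$ are independent and lie between $0$ and $2I$. Their means sum to at least $(r/4)I$. By Lemma D.1, except with probability $de^{-r/64}\le\xi$,
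$$A\succeq r\Lambda/8,\qquad\text{and therefore}\qquad r\Lambda+S\preceq9A .$$

*The noise.* Let $\Xi=\sum w_h\epsilon_h\phi_h^\top$, summed as in step 3. By (3.1), $\mathrm{tr}(S\Lambda^{-1})\le rm$. Hence
$$\log\frac{\det(r\Lambda+S)}{\det(r\Lambda)}\le d\log(1+m)\le d\iota .$$
Apply Lemma D.2 with regressors $\sqrt{w_h}\phi_h$, noise $\sqrt{w_h}\epsilon_h$ and regularizer $r\Lambda$. Except with probability $\xi$,
$$\|\Xi(r\Lambda+S)^{-1/2}\|^2\le13d_{\mathcal X}+4d\iota+8\iota\le12(d+d_{\mathcal X})\iota=:\beta .$$

*The estimate.* We have $\widehat W-W^\star=(\Xi-rW^\star\Lambda_0)A^{-1}$. On the two events above,
$$\|(\widehat W-W^\star)\Lambda^{1/2}\|\le\sqrt{\frac8r}\Big(3\sqrt\beta+\sqrt r\,\|W^\star\Lambda_0^{1/2}\|\Big)\le\sqrt{\frac{72\beta}r}+\frac{\sqrt\kappa}4\le\frac{\sqrt\kappa}2 .\qquad∎$$

The initial ball contains $W^\star$. By Lemma B.2, after $n$ calls to Refine all balls contain $W^\star$ with probability at least $1-2n\xi$.

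**Lemma B.3 (Exit probability).** *Let $\eta\le1$ and $\xi\le\eta/(16d)$. If the list $\mathcal B$ produced by Explore$(\Pi',\eta)$ is valid, then*
$$\sup_{\pi\in\Pi'}\mathbb P^\pi_\star(\tau_{\mathcal B}<H)\le2\eta .$$

*Proof.* Let $\Lambda_k$ be the matrix added by call $k$, and let $\tau_k$ be the exit time after that call. On every trajectory, $\tau_0\le\tau_1\le\dots\le\tau_{2H}$.

If $\tau_{2H}<H$, at most $H-1$ of these $2H$ inequalities are strict. Each equality $\tau_{k-1}=\tau_k<H$ implies $s_{\tau_{k-1}}(\Lambda_k)>1$. Therefore
$$H\cdot\mathbf 1\{\tau_{2H}<H\}\le\sum_{k=1}^{2H}\big(s_{\tau_{k-1}}(\Lambda_k)\wedge1\big).$$
By Lemma B.2, the right side has mean at most $2H\eta$. ∎

**Lemma B.4 (Uniform evaluation).** *Let $\Delta\le1$ and $\xi\le\Delta^2/(32d)$. Then Identify$(\Pi',\Delta)$ uses $O\big(\iota^2N(H\Delta^{-1/\alpha}+\Delta^{-2})\big)$ episodes. If its final list is valid, then for every $\pi\in\Pi'$ and every trajectory functional $f\in L^p(\mathbb P^\pi_\star)$,*
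$$\big|\mathbb E^\pi_{\widehat W}[f\,\mathbf 1\{\tau=H\}]-\mathbb E^\pi_\star f\big|\le3\Delta\,\|f\|_{L^p(\mathbb P^\pi_\star)} .$$

*Proof.* Both tolerances are at least $\Delta^2/2$, so Lemmas B.2 and B.3 apply. Lemma B.2 gives the episode count.

Let $\Lambda$ be the last matrix added, and take $(W,W')=(W^\star,\widehat W)$ in Lemma B.1, with the list that defines $\tau$. That lemma gives $Q\le\kappa$, and membership in the last ball gives $Q\le\kappa s_\tau(\Lambda)$. By Lemma B.2, $\mathbb E^\pi_\star Q\le\kappa\Delta^2\le\Delta^2/16$.

The variable $f\mathbf 1\{\tau=H\}$ is $\mathcal F_\tau$-measurable. By Lemma B.1(ii), its means under $\widehat W$ and $W^\star$ differ by at most $\sqrt2\Delta\|f\|_{L^2}\le\sqrt2\Delta\|f\|_{L^p}$. Finally, Hölder's inequality and Lemma B.3 give
$$\big|\mathbb E^\pi_\star[f\mathbf 1\{\tau<H\}]\big|\le(\Delta^{1/\alpha})^\alpha\|f\|_{L^p}=\Delta\|f\|_{L^p}.\qquad∎$$

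### B.3 Regret Analysis

*Proof of Theorem 3.1.* The final list is valid except with probability $2(2H+1)\xi\le\delta$. On that event, Lemma B.4 with $f=\mathbf 1_E$ gives $\mathbb P^\pi_\star(E)\le\mathbb P^\pi_{\widehat W}(E)+3\Delta$ for every event $E$ and every $\pi\in\Pi$. ∎

*Proof of Theorem 3.2(a).* Phase $k$ takes at least $4^k$ episodes to complete. So $O(\iota)$ phases are started, and each has $\Delta_k^2\ge1/(4T)$. Thus Lemma B.4 applies in every phase.

At most $T$ calls to Refine are made, so some ball misses $W^\star$ with probability at most $2T\xi$. Since $0\le J\le M$, this event contributes at most $2MT^2\xi\le M$ to the regret. Assume from now on that all lists are valid.

Let $J^\star=\inf_\Pi J$, and suppose inductively that $\inf_{\Pi_k}J=J^\star$. Lemma B.4 gives $|\widehat J_k-J|\le3M\Delta_k$ on $\Pi_k$. This has two consequences:

- Every $\pi\in\Pi_k$ with $J(\pi)\le J^\star+M\Delta_k$ survives, so $\inf_{\Pi_{k+1}}J=J^\star$.
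- Every survivor has $J(\pi)\le J^\star+13M\Delta_k$.

Hence every policy played in phase $k$ has excess cost at most $26M\Delta_k$. The regret of that phase is at most
$$O(\iota^2)\,M\Delta_k\Big(\big(T\wedge NH\Delta_k^{-1/\alpha}\big)+\big(T\wedge N\Delta_k^{-2}\big)\Big)\le O(\iota^2)\,M\Big((NH)^\alpha T^{1-\alpha}+\sqrt{NT}\Big).$$
Here we used $x\wedge y\le x^{1-\alpha}y^\alpha$ and $x\wedge y\le\sqrt{xy}$. Summing over the phases completes the proof. ∎

*Proof of Theorem 3.3(a).* Let $\eta=(NH/T)^{1/(1+\alpha)}\in[1/T,1]$. Explore incurs regret $O(M\iota^2NH/\eta)$. As above, an invalid list contributes at most $M$, so condition on a valid list $\mathcal B$ and let $\tau=\tau_{\mathcal B}$.

*The optimistic rule.* Pick $\overline W$ in all balls, and let $\overline\Lambda$ be the average of their $2H+1$ matrices. Then
$$\|(W^\star-\overline W)\overline\Lambda^{1/2}\|^2\le\kappa\le1,\qquad s_{\tau-1}(\overline\Lambda)\le2H+1\le3H .$$
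The second inequality holds on every trajectory, because some ball has $s_{\tau-1}(\Lambda)\le1$ and $\Lambda\preceq(2H+1)\overline\Lambda$.

For an episode $t$ after exploration, let $S^t=\sum_{h<\tau}\phi_h\phi_h^\top$ along its trajectory. Summing over the earlier post-exploration episodes and over $h<\tau$, define
$$\Sigma^t=\overline\Lambda+\sum\phi_h\phi_h^\top,\qquad\overline W^t=\Big(\overline W\,\overline\Lambda+\sum x_{h+1}\phi_h^\top\Big)(\Sigma^t)^{-1}.$$
Deterministically,
$$\log\frac{\det\Sigma^t}{\det\overline\Lambda}\le\gamma:=d\log(1+3HT)\qquad\text{for all }t\le T+1 .$$

Put $\sqrt{\beta'}=1+\sqrt{13d_{\mathcal X}+4\gamma+8\iota}$. Let $\mathcal C^t$ be the set of $W$ that lie in all balls of $\mathcal B$ and satisfy $\|(W-\overline W^t)(\Sigma^t)^{1/2}\|^2\le\beta'$. CDC picks $(\pi^t,W^t)\in\Pi\times\mathcal C^t$ minimizing $\mathbb E^\pi_W[C^t\mathbf 1\{\tau=H\}]$ to within $M/T$, and plays $\pi^t$.

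*Its regret.* We have
$$(\overline W^t-W^\star)\Sigma^t=(\overline W-W^\star)\overline\Lambda+\sum\epsilon_h\phi_h^\top .$$
By Lemma D.2, $W^\star\in\mathcal C^t$ for all $t$, except with probability $\xi$.

When $W^\star\in\mathcal C^t$, the optimistic value is at most $\inf_\Pi J^t+M/T$, since $C^t\ge0$. Lemma B.1(ii), Lemma B.3 and Hölder's inequality then give
$$J^t(\pi^t)-\inf_\Pi J^t\le\frac MT+M(2\eta)^\alpha+M\sqrt{16\,\mathbb E^{\pi^t}_\star Q^t+\xi},$$
where
$$Q^t=\sum_{h<\tau}\|(W^\star-W^t)\phi_h\|^2\le4\beta'\Big(1\wedge\mathrm{tr}\big(S^t(\Sigma^t)^{-1}\big)\Big)\le8\beta'\log\frac{\det\Sigma^{t+1}}{\det\Sigma^t}.$$
The first inequality uses $Q^t\le\kappa$ and $W^\star,W^t\in\mathcal C^t$. The second uses $1\wedge x\le2\log(1+x)$ and $1+\mathrm{tr}X\le\det(I+X)$ for $X\succeq0$.

By Cauchy–Schwarz and telescoping, the square roots sum in expectation to at most $\sqrt{T(128\beta'\gamma+T\xi)}=O(\iota\sqrt{NT})$. Altogether,
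$$\mathrm{Reg}_T=O\Big(M\big(\iota^2NH/\eta+T\eta^\alpha+\iota\sqrt{NT}\big)\Big).$$
Finally, $NH/\eta=T\eta^\alpha=T(NH/T)^{\alpha/(1+\alpha)}\ge\sqrt{NT}$. ∎

## C Lower Bound Analysis

We describe a guessing game, realize it as a KNR, and bound its average regret. Put
$$\Gamma=\lfloor(H-1)/2\rfloor\ge H/4,\qquad M'=M\Gamma/H\in[M/4,M/2).$$

### C.1 A guessing game

There are $D$ *copies*. Copy $i$ holds a finite sequence of hidden *digits* $\theta_{i,1},\theta_{i,2},\ldots\in\{\pm1\}^n$. All digits are independent and uniform.

Fix a signal strength $b>0$. A *probe* of the digit $\theta=\theta_{i,j}$ with a guess $v\in\{\pm1\}^n$ returns an observation $y$ and a score. We use two versions.

| version | observation $y$ | score | $\nu$ |
|---|---|---|---|
| A (with $D=1$) | $b\langle v,\theta\rangle/n+\mathcal N(0,1)$ | $y$ | $n^2$ |
| B | $b\theta/\sqrt n+\mathcal N(0,I_n)$ | $\langle v,y\rangle/\sqrt n$ | $n$ |

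In both versions, the score has law $\mathcal N(b\langle v,\theta\rangle/n,1)$, and flipping one bit of $\theta$ moves the mean of $y$ by $2b/\sqrt\nu$. The probe *passes* if its score exceeds $b/2$. Whether or not it passes, it also reveals all earlier digits $\theta_{i,j'}$ with $j'<j$.

A policy consists of a guess for every digit and a *route*. A route is an increasing list of at most $\Gamma$ digit indices, taken from a prescribed family.

In each episode, nothing happens with probability $1-\eta$. Otherwise a uniformly random copy is *entered*, and its index is observed. The digits on the route are then probed in order until one fails or the route ends. A failure is a *crash* and costs $M'\eta^{-1/p}$. The episode's cost function may also charge a *penalty* $M'$ for choosing certain routes.

**Lemma C.1 (Realization).** *Suppose $d\ge n+1$ and $d_{\mathcal X}\ge2$ in version A, or $d\ge D+1$ and $d_{\mathcal X}\ge n+1$ in version B. For each large integer $K$, there are KNRs indexed by the hidden digits and differing only in $W^\star$, with the following properties.*

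1. *They satisfy Assumptions 1 and 2, with $\|W^\star\|=L=\sigma=1$.*
2. *Any learner for them can be simulated for $T$ episodes by a player of the game. The total variation error, including the costs, tends to $0$ as $K\to\infty$, uniformly over learners and digits.*

*Proof.* Write the state as $(a,z)$ and the feature as $(\phi^0,\phi')$, with $a$ and $\phi^0$ scalar. Unused features are zero, and unused state coordinates are pure noise. Let $W^\star=\mathrm{diag}(1,W')$. Each policy of the game becomes the open-loop policy whose control $u_h$ lists $h$, the route and the guesses.

*Probes.* In version A, let $W'=\frac bn\sum_jK^{-j}\theta_{1,j}^\top$, and implement a probe of digit $j$ by $\phi'=K^jv$. In version B, let column $i$ of $W'$ be $\frac b{\sqrt n}\sum_jK^{-j}\theta_{i,j}$, and use $\phi'=K^je_i$. In both cases the next value of $z$ is
$$z=z_{\rm coarse}+y+z_{\rm fine}.$$
Here $z_{\rm coarse}$ is determined by the earlier digits and the guess, and its coordinates are integer multiples of $Kb/\sqrt\nu$. The later digits contribute $z_{\rm fine}$, which tends to $0$ uniformly as $K\to\infty$. The KNR computes the score after reducing each coordinate of $z$ modulo $Kb/\sqrt\nu$ to the centered interval. With probability tending to one, this reduction returns $y+z_{\rm fine}$.

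*Status.* Define a status $\zeta_h\in\{-1,0,1,\dots,D\}$ as a function of $(x_h,u_h)$. The value $-1$ means crashed, $0$ means not entered, and $i\ge1$ means inside copy $i$.

- Set $\zeta_0=0$.
- Read $\zeta_1$ from $a_1$, using a partition of $\mathbb R$ into sets of standard Gaussian measure $1-\eta,\eta/D,\dots,\eta/D$.
- For $h\ge2$, take the status nearest to $a_h/K$. Change it to $-1$ if it is positive, the route has an $(h-1)$-th entry, and the corresponding score computed from $z_h$ fails.

Set $\phi^0=K\zeta_h$. If $\zeta_h=i\ge1$ and the route has an $h$-th entry, let $\phi'$ probe that digit of copy $i$. Otherwise let $\phi'=0$. In particular, $x_1$ is pure noise.

*Costs.* Charge $(M/H)\eta^{-1/p}$ at each step $h\in\{\Gamma+1,\dots,2\Gamma\}$ with $\zeta_h=-1$. Charge a penalty as $M/H$ at each step $h\in\{1,\dots,\Gamma\}$. Crash costs occur with probability at most $\eta+o(1)$. So the total cost has $L^p$ norm at most $(2+o(1))M'\le M$. The features are bounded, and $\|W'\|\le1$ for large $K$.

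*Simulation.* A player can generate the coordinates $a_h$ from the status, and can form $z_{\rm coarse}+y$ from what a probe reveals. This differs from the KNR only through the omitted Gaussian mean shift $z_{\rm fine}$ and through rounding errors. Each contributes $o(1)$ in total variation per step, and there are $TH$ steps. ∎

The costs are bounded independently of $K$. So any lower bound on the game's regret, averaged over the digits, holds up to $o(1)$ for some KNR instance. In the game, we compare the player with an *informed* policy, which guesses every digit correctly.

**Lemma C.2 (One digit).** *Consider an adaptive strategy whose only information about a uniform digit $\theta$ comes from probing it.*

*(i) Suppose the expected number of probes is at most $q$ for every $\theta$. Then any output $\hat v\in[-1,1]^n$ satisfies $\mathbb E\langle\hat v,\theta\rangle/n\le b\sqrt{q/\nu}$.*

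*(ii) The first probe passes with probability at most $1/2$.*

*(iii) Let $b^2=32\log(20\nu H)$ and $q=\max\{1,\lfloor\nu/(256b^2)\rfloor\}$. Then, with probability at least $1/2$, none of the first $q$ probes passes.*

*Proof.* (i) By the chain rule, flipping one bit changes the law of the transcript by at most $2b^2q/\nu$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $b\sqrt{q/\nu}$. This bounds $\mathbb E[\hat v_l\theta_l]$ for each coordinate $l$.

(ii) The first score is symmetric about zero.

(iii) By (ii), we may assume $q\le\nu/(256b^2)$. Let $E$ be the event that one of the first $q$ probes passes. Let $\hat v$ be the first passing guess on $E$, and $\hat v=0$ otherwise. Let $F$ be the event that the noise in one of these scores exceeds $b/4$. Then $\mathbb P(F)\le qe^{-b^2/32}\le1/20$.

On $E\setminus F$ we have $\langle\hat v,\theta\rangle/n>1/4$. Part (i) therefore gives
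$$\tfrac14\big(\mathbb P(E)-\mathbb P(F)\big)-\mathbb P(F)\le\tfrac1{16},$$
so $\mathbb P(E)\le1/4+5/20=1/2$. ∎

With $b$ as in (iii), an informed policy crashes after entering a copy with probability at most $\Gamma e^{-b^2/8}\le10^{-5}$.

### C.2 Proof of Theorem 3.2(b)

If $d\ge d_{\mathcal X}$, use version A with $n=d-1$. Otherwise use version B with $D=d-1$ and $n=d_{\mathcal X}-1$. In both cases $N/8\le D\nu\le N$. There are no penalties. It suffices to obtain each term of the bound from a separate game.

*The first term.* Use one digit per copy, $\eta=1$, and $b=\frac12\sqrt{D\nu/T}\le\frac12$. Each copy is probed $T/D$ times in expectation. By Lemma C.2(i), the correlation $\rho=\langle v,\theta\rangle/n$ of any guess has mean at most $1/2$.

The crash probability is $\Phi(b/2-b\rho)$, where $\Phi$ is the standard normal distribution function. Since $\Phi'\ge1/5$ on $[-1,1]$, this exceeds the informed crash probability by at least $b(1-\rho)/5$. The regret is therefore at least $M'Tb/10=\Omega(M\sqrt{NT})$.

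*The second term.* Use $\Gamma$ digits per copy and the single route $(1,\dots,\Gamma)$. Take $b$ and $q$ from Lemma C.2(iii), and let $\eta=Dq\Gamma/T\le1$.

Let $X_i$ be the number of entries into copy $i$. It is binomial with integer mean $q\Gamma$, which is also its median. Hence $\mathbb P(X_i\ge q\Gamma)\ge1/2$.

Let $E_{i,j}$ be the event that no pass occurs among the first $q$ probes of $\theta_{i,j}$, or among all of its probes if there are fewer. Until this digit is passed, no later digit of copy $i$ is probed. Up to that time, the player learns about $\theta_{i,j}$ only from its own probes. Lemma C.2(iii) thus gives $\mathbb P(E_{i,j})\ge1/2$, even conditionally on the whole sequence of entries.

If the last digit of copy $i$ is never passed, all $X_i$ entries crash. Otherwise every digit is eventually passed, and each event $E_{i,j}$ that occurs accounts for $q$ distinct crashes. So on $\{X_i\ge q\Gamma\}$, copy $i$ has at least $q\sum_j\mathbf 1_{E_{i,j}}$ crashes.

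The expected total number of crashes is therefore at least $Dq\Gamma/4=\eta T/4$. The informed policy has at most $10^{-5}\eta T$. Hence the regret is at least $M'T\eta^\alpha/5$. Since $q\ge\nu/(512b^2)$, we have $\eta=\Omega\big(NH/(T\log(NH))\big)$, which gives the claim. ∎

### C.3 Proofs of Theorem 3.3(b) and Proposition 3.4

*Proof of Theorem 3.3(b).* Use version B with $n=1$, $D=d-1$, and $b$ from Lemma C.2(iii). Let $\ell=\lceil T/\Gamma\rceil$, and choose $\eta$ so that $\eta^{1+\alpha}=D/(3\ell)\le1$.

Each copy has $\Gamma$ *levels* of $\ell$ consecutive digits. Write $k(j)=\lceil j/\ell\rceil$ for the level of digit $j$. The last digit of a level is its *gate*. For each $j$, the route with *target* $j$ consists of the gates of levels $1,\dots,k(j)-1$, followed by $j$.

In episode $t$, the penalty applies unless the target is $t$. Call a penalized episode *off-target*, and let $U$ be the expected number of such episodes.

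A digit $(i,j)$ is *fresh* if no digit $j'\ge j$ of copy $i$ has been probed. Given the history, fresh digits are independent and uniform. By Lemma C.2(ii), a probe of a fresh digit passes with conditional probability at most $1/2$.

*Counting digits that lose freshness early.* When an off-target episode $t$ enters copy $i$ and makes its last probe in level $k'$, *mark* the levels $k(t),\dots,k'$ of that copy. No level is marked if $k'<k(t)$.

An on-target episode $t'$ probes only digits up to $t'$. Hence, if $(i,t)$ is not fresh at the start of episode $t$, then level $k(t)$ of copy $i$ is marked.

Consider one off-target entry into copy $i$, in episode $t$. Let $k_0$ be the larger of $k(t)$ and the highest level of that copy probed so far. If $k_0>k(t)$, then levels $k(t),\dots,k_0$ are already marked. So this entry marks at most $1+(k'-k_0)_+$ new levels.

For $l\ge0$, reaching level $k_0+1+l$ requires passing $l$ fresh gates, which has probability at most $2^{-l}$. The entry therefore marks at most $3$ new levels in expectation.

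There are $\eta U$ off-target entries in expectation. So the expected number of pairs $(i,t)$ that are not fresh at the start of episode $t$ is at most $3\ell\eta U$.

*The regret.* If episode $t$ is on-target and enters a copy $i$ for which $(i,t)$ is fresh, it crashes with probability at least $1/2$. The expected number of crashes is thus at least
$$\frac{\eta}{2D}\big(DT-DU-3\ell\eta U\big).$$
Comparing with the informed on-target policy,
$$\frac{\mathrm{Reg}_T}{M'}\ge U\Big(1-\frac{\eta^\alpha}2-\frac{3\ell\eta^{1+\alpha}}{2D}\Big)+\Big(\frac12-10^{-5}\Big)\eta^\alpha T\ge\frac{\eta^\alpha T}3 .$$
Since $\eta^{1+\alpha}\ge D\Gamma/(6T)=\Omega(dH/T)$, the claim follows. ∎

*Proof of Proposition 3.4.* Use the same construction with $H=M=3$, $p=\infty$ and $D=1$, but with $\eta=1$. Then $M'=1$, and each route consists only of its target.

An off-target policy costs at least $1$ in every model, while the optimal true cost is at most $10^{-5}+o(1)$. So LC³ plays on-target whenever its confidence ball contains $W^\star$. By Lemma B.5 of Kakade et al. (2020), all its balls contain $W^\star$ with probability at least $1/2$.

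Modify LC³ to play a fixed on-target policy whenever it would go off-target. In the game, the modified learner probes a fresh digit in every episode. By the Azuma–Hoeffding inequality, it crashes at least $T/4$ times with probability at least $1-e^{-T/8}>0.86$.

The two learners agree when all the balls contain $W^\star$. For large $K$, LC³ therefore crashes at least $T/4$ times with probability at least $1/3$, averaged over the digits. Its average regret is at least $T/12-(10^{-5}+o(1))T\ge T/13$, and some choice of digits attains this. ∎

## D Technical Lemmas

**Lemma D.1 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $Y_i$ be independent random $d\times d$ matrices with $0\preceq Y_i\preceq RI$ and $\sum_i\mathbb EY_i\succeq aI$. Then $\sum_iY_i\succeq\frac a2I$ with probability at least $1-de^{-a/(8R)}$.*

**Lemma D.2 (Self-normalized bound; Kakade et al., 2020, Lemma C.4).** *Let $X_i\in\mathbb R^d$ be predictable. Let $\varepsilon_i\in\mathbb R^{d_{\mathcal X}}$ be adapted, conditionally centered, and conditionally $1$-sub-Gaussian in every unit direction. Fix $V_0\succ0$ and set $V_t=V_0+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\xi$, for all $t$,*
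$$\Big\|\sum_{i\le t}\varepsilon_iX_i^\top V_t^{-1/2}\Big\|^2\le8d_{\mathcal X}\log5+4\log\frac{\det V_t}{\det V_0}+8\log\frac1\xi .$$
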